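# ON POLYHEDRAL APPROXIMATIONS OF ROUND NORM CONES

Claude

*Autonomous unpublished manuscript*

Consider a norm on $\mathbf R^k$ such that the Hessian of $\frac12\|x\|^2$ lies between $I$ and $\kappa I$. Let $T$ be the size of a Boolean circuit that evaluates the norm to $O(\ln(2\kappa k/\epsilon))$ bits. We prove that the constraint $\|x\|\le t$ can be replaced, with relative error $\epsilon$, by linear inequalities in additional variables, whose number is at most

(i) $T^{O(1)}$, if $\kappa\le 1+ck^{-3}$ for a small absolute constant $c$;

(ii) $T^{\mathrm{polylog}\,k}$, if $\kappa\le1+k^{-1-\delta}$ with $\delta\in(0,1)$ fixed and $k$ large;

(iii) $(O(1)\kappa k)^{k/2}\,T^{O(1)}$, for every $\kappa$.

Consequently, a fixed smooth norm with positively curved unit sphere has polyhedral approximations of size polynomial in $\ln(1/\epsilon)$ if and only if it has polynomial-size circuits. We also construct norms with polynomial-size circuits and $\kappa=1+k^{-\Omega(1)}$ that need $\exp(k^{\Omega(1)})$ inequalities at accuracy $1/k$.

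## 1. Introduction.

Ben-Tal and Nemirovski (2001) proved that the constraint $|x|\le t$, where $|\cdot|$ is the Euclidean norm on $\mathbf R^k$, can be approximated within $\epsilon$ by $O(k\ln(2/\epsilon))$ linear inequalities in additional variables. In this sense conic quadratic programming reduces polynomially to linear programming. Their construction folds the disc by reflections, and an arbitrarily small perturbation of the norm destroys these symmetries. We show that a polynomial reduction survives without them.

Let $\|\cdot\|$ be a norm on $\mathbf R^k$ with unit ball $B$. Consider systems of linear equations and inequalities in variables $(x,u)$ whose solution set projects onto a set $P$ with

$$B\subset P\subset(1+\epsilon)B .$$

Let $\mathrm{Size}(\epsilon)$ be the least number of inequalities in such a system. After homogenization, the system is a polyhedral $\epsilon$-approximation of the cone $\{\|x\|\le t\}$ in the sense of Ben-Tal and Nemirovski. Our question is:

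*For which norms is $\mathrm{Size}(\epsilon)$ polynomial in $k$ and $\ln(1/\epsilon)$?*

Two properties are relevant. The first is geometric. We call the norm *$\kappa$-round* if $f(x)=\frac12\|x\|^2$ is differentiable and

$$\tfrac12|x-y|^2\le f(x)-f(y)-\nabla f(y)^T(x-y)\le\tfrac\kappa2|x-y|^2\qquad\forall x,y. \tag{1}$$

The Euclidean norm is 1-round. Any norm whose unit sphere is $C^2$ with positive Gaussian curvature is, after scaling, $\kappa$-round for some $\kappa$.

The second is computational. Let $T(L)$ be the least size of a Boolean circuit that, given $x\in2^{-L}\mathbf Z^k\cap[-1,1]^k$, returns $\|x\|$ within $2^{-L}$. Gates have fan-in two and input bits count toward the size, so $T(L)\ge kL$.

Neither curvature nor efficient computation gives small linear programs by itself. Some polygons inscribed in a parabola need a number of inequalities that is a power of the number of vertices (Fiorini et al. 2012). The matching polytope and the semidefinite cone are algorithmically tractable, but have no small linear descriptions or close approximations (Rothvoß 2017, Braun et al. 2015, Fawzi 2021). The two properties together do suffice.

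**THEOREM 1.1.** *Let the norm be $\kappa$-round, let $\epsilon\in(0,1]$, and let $L=\lceil O(1)\ln(2\kappa k/\epsilon)\rceil$.*

(i) *There is an absolute constant $c>0$ such that $\kappa\le1+ck^{-3}$ implies $\mathrm{Size}(\epsilon)\le T(L)^{O(1)}$.*

(ii) *For $\delta\in(0,1)$ and $k\ge k_0(\delta)$, the condition $\kappa\le1+k^{-1-\delta}$ implies $\mathrm{Size}(\epsilon)\le T(L)^{(\ln k)^{C(\delta)}}$.*

(iii) *For every $\kappa$, $\ \mathrm{Size}(\epsilon)\le(O(1)\kappa k)^{k/2}\,T(L)^{O(1)}$.*

Here and below, $O(1)$ denotes a suitable absolute constant. The next theorem shows that $T$ cannot be removed from these bounds, and that $\kappa-1$ must decay as a power of $k$ in (i) and (ii).

**THEOREM 1.2.** (i) *Let the norm be $\kappa$-round and let $\epsilon=2^{-L-1}/\sqrt{\kappa k}$. Suppose that a set between $B$ and $(1+\epsilon)B$ is the projection of the solution set of $r$ linear inequalities, or of a linear matrix inequality of order $r$. Then $T(L)\le(rkL\ln2\kappa)^{O(1)}$.*

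(ii) *There is $c>0$ such that, for infinitely many $k$, some $(1+k^{-c})$-round norm on $\mathbf R^k$ has $T(L)\le(kL)^{O(1)}$ for all $L$, while $\mathrm{Size}(1/k)\ge\exp(k^c)$.*

For a single round norm, Theorems 1.1(iii) and 1.2(i) give a complete answer.

**COROLLARY 1.3.** *For a fixed $\kappa$-round norm in any dimension, the following are equivalent:*

(a) *it has polyhedral $\epsilon$-approximations of size polynomial in $\ln(2/\epsilon)$;*

(b) *it has semidefinite $\epsilon$-approximations of order polynomial in $\ln(2/\epsilon)$;*

(c) *$T(L)$ is bounded by a polynomial in $L$.*

EXAMPLE 1: PERTURBATION BY A CONE. Let $K$ be a closed convex cone onto which one can project, to $L$ bits, in time polynomial in $k$ and $L$. The norm given by $\|x\|^2=|x|^2+\tau\,\mathrm{dist}(x,K)^2$ is $(1+\tau)$-round. It need not be even, but our proofs do not use evenness. For $\tau\le ck^{-3}$, it has polyhedral approximations of size polynomial in $k$ and $\ln(1/\epsilon)$. This holds even when $K$ is the semidefinite cone.

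EXAMPLE 2: A BARRIER TO LOWER BOUNDS. Suppose a fixed round norm can be evaluated in polynomial space. A proof that its $\mathrm{Size}(\epsilon)$ is not polynomial in $\ln(1/\epsilon)$ would show that $\mathrm{PSPACE}\not\subset\mathrm{P/poly}$.

The earlier approximations of curved sets with polylogarithmic size that we know of rest on reflections (see also Kaibel and Pashkovich 2011), or on exact or approximate conic quadratic representations (Ben-Tal and Nemirovski 2001, Scheiderer 2021). The general bounds are powers of $1/\epsilon$ (Dudley 1974). For random polytopes inscribed in a sphere, lifting saves a square root (Kwan et al. 2022).

It is also known that a circuit yields a linear program separating its accepted and rejected inputs (Yannakakis 1991, Hrubeš 2020). The margin of that program can be exponentially small, whereas we need a constant margin, which Hrubeš (2012) obtained for formulas. The preprint [V] relates efficient optimization to differences of two linear programs. We obtain a single one.

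Theorem 1.1 is proved in §2 and Theorem 1.2 in §3. In §4 we state what remains open.

## 2. The construction.

Let $X=[-1,1]^k$. By (1), $B\subset X$. For a differentiable function $F$ and $y\in X$, put

$$s^F_y(x)=F(x)-F(y)-\nabla F(y)^T(x-y).$$

We write $[\,\cdot\,]$ for the indicator of a statement.

**Dictionaries.** A *dictionary* is a finite family of nonnegative functions of $x\in X$ that does not depend on $y$. For functions $\phi,\psi$ of $x$ that may depend on $y$, we write $\phi\preceq\psi$ if, for every $y$, the difference $\psi-\phi$ is a nonnegative combination of dictionary members. The following is a form of the factorization argument of Yannakakis (1991).

**LEMMA 2.1.** *If $s_y^f\succeq-\epsilon$ with a dictionary $\phi_1,\dots,\phi_r$, then $\mathrm{Size}(\epsilon)\le r+1$.*

PROOF. Let $\mathcal A$ be the affine hull of the points $(x,f(x),\phi_1(x),\dots,\phi_r(x))$, $x\in X$. Let $P$ be the projection of $\{(x,t,u)\in\mathcal A:u\ge0,\ t\le\frac12\}$. Clearly $B\subset P$.

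For $\|y\|=1$ we have $s^f_y(x)=f(x)+\frac12-\nabla f(y)^Tx$. The expansion of $s_y^f+\epsilon$ in the dictionary is an affine identity, so it holds on $\mathcal A$. Hence $\nabla f(y)^Tx\le1+\epsilon$ on $P$. The inequalities $\nabla f(y)^Tx\le1$ define $B$, so $P\subset(1+\epsilon)B$. □

We enlarge the dictionary as we go, using four rules.

- Inequalities may be added. The sizes of their dictionaries add.
- An inequality may be multiplied by a function $\psi\succeq0$. The sizes multiply.
- A *statistic* is a map on $X$ that does not depend on $y$. If $\phi\le\psi$ pointwise and both are functions of a statistic with $r$ values, then $\phi\preceq\psi$, using the $r$ indicators of its level sets.
- If $\phi$ does not depend on $y$ and $|\phi|\le a$, then $-a\preceq\phi\preceq a$.

The same rules apply on any subset of $X$ that does not depend on $y$.

**A hash with a linear certificate.** Small families of linear maps that rarely vanish on a given nonzero vector are classical (Naor and Naor 1993). We need a family for which this fact can be proved with a small dictionary.

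**LEMMA 2.2.** *Let $N=2^d\ge2$ and $\theta=1/(16N)$. There are a list of $N^{O(1)}$ linear maps $h:\mathbf F_2^N\to\mathbf F_2^{O(d)}$ and a translation-invariant family of $N^{O(1)}$ affine subspaces of $\mathbf F_2^N$ with the following property. For every $i$, the function*

$$v\mapsto v_i\left(\theta-\mathbf E_h[hv=0]\right)$$

*is a nonnegative combination of indicators of these subspaces. Here $\mathbf E_h$ is the average over the list.*

PROOF. Take a complete binary tree with leaves at level 0 and root at level $d$. Each node holds a register in $\mathbf F_4$. The leaves hold $v_1,\dots,v_N$, and all other registers start at 0.

Perform $R=6(2d+4)$ steps. Step $t$ uses a seed $(\alpha_t,\beta_t)\in\mathbf F_4^2$. Every internal node whose level has the parity of $t$ adds to its register $\alpha_t$ times its left child plus $\beta_t$ times its right child. Let $hv$ list the contents of the root after each step. The $16^R$ seed sequences give our maps.

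Suppose $v_i=1$. A marker starts at leaf $i$, always sits on a nonzero register, and stops when it reaches the root. It moves as follows.

- If its parent is being updated, it moves to the parent when the new content is nonzero. Otherwise it stays, and the step *fails*.
- In the other steps it stays, unless its own register becomes zero. Then the step *fails*, and it moves to the first nonzero child. Such a child exists and was not updated.

Given the earlier seeds, a step fails with probability at most $1/4$, since a node with a nonzero child receives a uniformly distributed content.

Let $p_t$ be the largest integer congruent to $t$ modulo 2 that does not exceed the marker's level after step $t$. In both cases above, $p_t=p_{t-1}-1$ after a failure and $p_t=p_{t-1}+1$ otherwise. Put $Z_t=2^{-p_t}$ if $v_i=1$ and the root has not been reached, and $Z_t=0$ otherwise. Averaging over the $t$th seed gives the first of the inequalities

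$$\mathbf E_{\alpha_t,\beta_t}Z_t\le\tfrac78Z_{t-1},\qquad v_i[hv=0]\le2^dZ_R. \tag{2}$$

The second holds because $hv\ne0$ once the marker reaches the root.

Fix $i$ and the first $t-1$ seeds. Record $v_i$ and, before each of the first $t$ steps, the at most three registers that decide the marker's move. Each recorded register is a linear function of $v$, and the preceding record determines which function it is. Hence the vectors with a given record form an affine subspace of codimension at most $6t+1$. On this subspace $Z_{t-1}$ is constant, and so is $Z_t$ for each value of the $t$th seed.

Thus the difference of the two sides of the first inequality in (2) is a nonnegative combination of indicators of these subspaces. The same holds for the second inequality if $hv$ is appended to the record. Together with all their translates, there are $2^{O(R)}=N^{O(1)}$ subspaces. Average over the seeds and chain the inequalities. Since $Z_0=v_i$ and $2^d(7/8)^R\le\theta$, the lemma follows. □

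**Circuits.** We next trace a disagreement from the wires of a circuit back to its inputs, as Karchmer and Wigderson (1990) do. The hash keeps the total loss constant.

**PROPOSITION 2.3.** *Let a circuit have at most $N$ wires, with values $w_i(z)$ on input $z$. Let the input $z$ depend only on $x$, and let the input $b$ depend only on $y$. Suppose that*

$$Z=\sum_i\lambda_i\,(w_i(z)-w_i(b)),\qquad -A\preceq\lambda_i\preceq A,\qquad Z\preceq A,$$

*where $A\ge0$ is a constant. Then, with inputs padded by zeros,*

$$Z\preceq4A\,\mathbf E_h[hz\ne hb].$$

*The dictionary grows by a factor $N^{O(1)}$.*

PROOF. Number the wires in topological order, inputs first. Let $v=w(z)+w(b)\in\mathbf F_2^N$, and let $v^t$ keep its first $t$ coordinates. Put $J_t=\mathbf E_h[hv^t\ne0]$, so that $0\preceq J_t\preceq1$.

By translation invariance, Lemma 2.2 applies with a dictionary independent of $b$. For $i\le t$, it gives $v_i(1-J_t)\preceq\theta v_i$. Adding $v_iJ_t\preceq J_t$ yields $v_i\preceq2J_t$. Hence

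$$v_i(1-J_t)\preceq2\theta J_t\qquad(i\le t). \tag{3}$$

If gate $t$ reads wires $i$ and $j$, then $v_t\le v_i+v_j$. Therefore

$$[hv^t\ne0]\preceq[hv^{t-1}\ne0]+(v_i+v_j)[hv^{t-1}=0].$$

The statistic here consists of three wires and the hash of the first $t-1$ wires of $w(z)$. By (3), $J_t\preceq(1+4\theta)J_{t-1}$. Chaining over the gates gives $J_N\preceq2\mathbf E_h[hz\ne hb]$.

Finally, $ZJ_N\preceq AJ_N$. Since $w_i(z)-w_i(b)=\pm v_i$, with a sign determined by $b$, (3) also gives $Z(1-J_N)\preceq2\theta NAJ_N\preceq AJ_N$. Add these two inequalities. □

**A reserve in the quadratic.** The errors in Proposition 2.3 will be absorbed by $|x-y|^2$. The next lemma adapts the folding of Ben-Tal and Nemirovski to this purpose.

Let $\Delta_j=2^{3-j}$, and let $\rho\le1/8$ be a power of two. For a scalar $y$, choose a half-open interval $W_j\ni y$ whose ends are multiples of $\rho\Delta_j/8$, at distances from $y$ between $\frac78\rho\Delta_j$ and $\rho\Delta_j$. Put $\chi_j(x)=[x\notin W_j+\Delta_j\mathbf Z]$. Then

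$$\mathrm{dist}(x-y,\Delta_j\mathbf Z)>\rho\Delta_j\ \Longrightarrow\ \chi_j(x)=1. \tag{4}$$

Moreover, $\chi_j$ is a function of a statistic with $8/\rho$ values. For vectors $x,y$, let $\Omega_j$ be the sum of these functions over the $k$ coordinates.

**LEMMA 2.4.** *With a dictionary of size $O(km/\rho)$,*

$$|x-y|^2+k\Delta_m^2\succeq\tfrac12\rho^2\sum_{j<m}\Delta_j^2\,\Omega_j .$$

PROOF. It suffices to treat $k=1$. Let $S_j(x)=(x-y-l\Delta_j)^2$ on $W_j+l\Delta_j$, $l\in\mathbf Z$, and let $S_j=\frac34(\rho\Delta_j)^2$ elsewhere. The function $S_j-S_{j+1}-\frac12(\rho\Delta_j)^2\chi_j$ has period $\Delta_j$. It equals

- $0$ on $W_{j+1}$;
- $(x-y)^2-\frac34(\rho\Delta_{j+1})^2$ on $W_j\setminus W_{j+1}$;
- $(\rho\Delta_{j+1})^2-S_{j+1}$ on the rest of the period.

Cut the line at the multiples of $\rho\Delta_{j+1}/8$. On a piece $[a,b)$, the coefficients of $(x-y)^2$ in the three quadratic Bernstein polynomials are $(a-y)^2$, $(a-y)(b-y)$ and $(b-y)^2$. Since $(7/8)^2>3/4$, the three expressions above have nonnegative Bernstein coefficients on every piece. Take the periodic extensions of the Bernstein polynomials as the dictionary.

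In the same way, $(x-y)^2\succeq S_0$ on $[-1,1]$, and $S_m\succeq-\Delta_m^2$. Add all these inequalities. □

At level $j$, we encode an integer vector by the $j$ binary digits of each coordinate modulo $2^j$. Since $2^j\Delta_j=8$, this encoding identifies the points of a given grid of mesh $\Delta_j$ that lie in $(-4,4)^k$.

**LEMMA 2.5.** *Let $a=a(x)$ and $a'=a'(y)$ be integer vectors, and let $r\ge0$. Suppose that, on a subset of $X$ independent of $y$,*

$$a\equiv a'\pmod{2^r},\qquad\|(x-y)/\Delta_j-(a-a')\|_\infty\le(1-3\rho)2^r.$$

*Then, on this subset, every $\mathbf F_2$-linear map $h$ with $O(\ln N)$ rows satisfies*

$$[ha\ne ha']\preceq\sum_{l<j-r}\Omega_l ,$$

*with a dictionary of size $(Nkj/\rho)^{O(1)}$.*

PROOF. Let $v$ be the sum modulo 2 of the two encodings. List its bits coordinate by coordinate, least significant first, and let $v^t$ keep the first $t$ bits. Put $E_t=[hv^t\ne0\text{ or }v_t=1]$. Then

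$$E_t\preceq E_{t-1}+v_t(1-v_{t-1}).$$

It therefore suffices to show the following. If digit $t$ of $a_i$ and $a'_i$ differs, and either $t=0$ or digit $t-1$ agrees, then $\chi_{j-t-1}(x_i)=1$.

In this situation $t\ge r$ and $a_i-a'_i\equiv2^t+e\pmod{2^{t+1}}$. Here $e=0$ if $t=r$, and $|e|\le2^{t-1}-2^r$ otherwise. So the distance of $(x_i-y_i)/\Delta_j$ from $2^{t+1}\mathbf Z$ is at least $3\rho2^t$ in the first case and $2^{t-1}$ in the second. Now apply (4). □

**Rounding schemes.** Write $f=\frac12|x|^2+g$, and let $1+\tau$ be the upper bound on $\kappa$ in part (i) or (ii) of Theorem 1.1. By (1), $g$ is convex with $\tau$-Lipschitz gradient. Also, $g$ and $\nabla g$ vanish at 0.

A *rounding scheme* at level $j\ge3$ consists of finitely many *modes* $\mu$, with weights $p_\mu(x)\ge0$ summing to 1. Each mode has a dyadic offset $o_\mu$ and two points

$$c=o_\mu+\Delta_ja_\mu(x),\qquad c'=o_\mu+\Delta_ja'_\mu(y),$$

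where $a_\mu,a'_\mu$ are integer vectors. We require $\|c-x\|_\infty\le2\Delta_j$ wherever $p_\mu>0$, and $\|c'-y\|_\infty\le2\Delta_j$. The scheme has *error* $R_j$ if, for every linear $h$ with $O(\ln N)$ rows,

$$\sum_\mu p_\mu\,[ha_\mu\ne ha'_\mu]\preceq R_j .$$

The scheme itself need not be efficiently computable.

**PROPOSITION 2.6.** *Let $m=O(\ln(2k/\epsilon))$. Suppose that there are schemes with errors $R_j$ at levels $j=3,\dots,m$, whose offsets have $O(L)$ bits per coordinate. Then*

$$s_y^g\succeq-O(1)\,\tau k\Big(\Delta_m^2+\sum_{j=3}^m\Delta_j^2R_j\Big).$$

*Here $N=T(L)^{O(1)}$. The dictionary has size polynomial in $N$, the numbers of modes, and the sizes of the dictionaries of the schemes.*

PROOF. Given $c\in[-3,3]^k$, a circuit of size $T(L)^{O(1)}$ computes, by finite differences, an affine function $\ell_c$ with dyadic coefficients such that

$$|\ell_c(c)-g(c)|\le\tau\Delta_m^2,\qquad|\nabla\ell_c-\nabla g(c)|\le\tau\Delta_m .$$

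We take $\ell_0=0$, and add a trivial scheme at level 2 with $c=c'=0$ and $R_2=0$.

Let $t_y$ be the affine function tangent to $g$ at $y$. For a mode at level $j$ with points $c_j,c_j'$, put

$$u_j(x)=(g-\ell_{c_j})(x)+(\ell_{c'_j}-t_y)(x-c_j+c'_j).$$

Then $u_2=s_y^g$. At level $m$, the first term is independent of $y$ and is $O(\tau k\Delta_m^2)$. The second is affine in $x-c_m$, with constant term $O(\tau k\Delta_m^2)$ and coefficients of $\ell_1$-norm $O(\tau k\Delta_m)$. Hence $u_m\succeq-O(\tau k\Delta_m^2)$.

Now fix modes at levels $j$ and $j+1$, and work where both weights are positive. Put $\xi=x-c_{j+1}$ and

$$\alpha=(\ell_{c_{j+1}}-\ell_{c_j})(c_{j+1}),\qquad\beta=\nabla\ell_{c_{j+1}}-\nabla\ell_{c_j},\qquad e=c_{j+1}-c_j .$$

Define $\alpha',\beta',e'$ in the same way from the primed points, and let $\zeta=\nabla\ell_{c'_j}-\nabla g(y)$. Substitution gives

$$u_j-u_{j+1}=(\alpha-\alpha')+(\beta-\beta')^T\xi+\zeta^T(e-e'). \tag{5}$$

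The quantities in (5) satisfy the following bounds.

- $\alpha$ and $\alpha'$ are $O(\tau k\Delta_j^2)$.
- $\beta$, $\beta'$ and $\zeta$ have Euclidean norm $O(\tau\sqrt k\Delta_j)$, hence $\ell_1$-norm $O(\tau k\Delta_j)$.
- The coordinates of $\xi$, $e$ and $e'$ are $O(\Delta_j)$.

Since $\alpha,\beta,e,\xi$ do not depend on $y$, we obtain $u_{j+1}-u_j\preceq A$ with $A=O(\tau k\Delta_j^2)$.

The binary digits of $\alpha,\beta,e$ are wires of a circuit whose input encodes $(c_j,c_{j+1})$. By (5), $u_{j+1}-u_j$ has the form required in Proposition 2.3. Each map $h$ splits into maps $h_1,h_2$ on the two parts of the input, and we obtain

$$u_{j+1}-u_j\preceq4A\,\mathbf E_h\big([h_1a_j\ne h_1a'_j]+[h_2a_{j+1}\ne h_2a'_{j+1}]\big).$$

Multiply by the two weights and sum over both modes. The right side is then $\preceq4A(R_j+R_{j+1})$, and the left sides telescope in $j$. □

**PROOF OF THEOREM 1.1(i).** Let $q$ be the power of two in $(k,2k]$, and let $\rho=1/(8q)$. At level $j$, use the $q$ grids with offsets $(\mu\Delta_j/q)(1,\dots,1)$, $0\le\mu<q$.

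A coordinate of $x$ is closer than $\Delta_j/(2q)$ to the grid values for at most one $\mu$. So for some $\mu$ no coordinate is that close. Give weight 1 to the least such $\mu$. Let $c$ and $c'$ be the lower corners of the cells containing $x$ and $y$.

Lemma 2.5 applies with $r=0$ and gives $R_j=\sum_{l<j}\Omega_l$. Hence

$$s_y^g\succeq-O(1)\,\tau k\Big(\Delta_m^2+\sum_{l<m}\Delta_l^2\Omega_l\Big).$$

For $\tau=ck^{-3}$ with $c$ small, the factor $O(1)\tau k$ is at most $\rho^2/4$. Lemma 2.4 then gives

$$s^f_y=\tfrac12|x-y|^2+s_y^g\succeq-k\Delta_m^2 .$$

Choose $m$ with $k\Delta_m^2\le\epsilon$ and apply Lemma 2.1. □

**Rounding by lists.** Part (ii) needs a scheme whose error reflects Euclidean distance. We use correlated sampling, in the spirit of Kindler et al. (2008). We perform it along a tree, so that each step of the analysis depends on a short statistic.

**PROOF OF THEOREM 1.1(ii).** Take $\rho=1/8$ and fix a level $j$. Put the $k$ coordinates at the leaves of a tree of height $d=\lceil\log_Ak\rceil$, with all leaves at height 0 and at most $A$ children per node. Choose $A=A(\delta)\ge2$ so that $2000^d\le2000k^{\delta/2}$.

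Let $n=\lceil200\ln k\rceil$, and let $Q\in[k^3,2k^3)$ be a power of two. Put $\gamma_t=100\gamma^2(1000QA)^t$, where $\gamma$ is the largest power of two with $\gamma_d\le1/(4n)$. Then $J=\log_2(1/\gamma)$ is polylogarithmic in $k$.

*The lists.* Each node carries one list for $x$ and one for $y$. An entry of a list has a name, a positive amplitude, and a label, which is an integer vector indexed by the leaves below the node. Within a list the names are distinct, and the squared amplitudes sum to 1.

At leaf $i$, the $y$-list contains the integers $a$ with $|a-y_i/\Delta_j|<1$. The name of $a$ is $a\bmod4$, and its amplitude is $\cos\frac\pi2(a-y_i/\Delta_j)$. The $x$-list is defined in the same way, after $x_i/\Delta_j$ is rounded down to a multiple of $\gamma$.

At an internal node, a *candidate* consists of one entry from each child and a number in $\{1,\dots,n\}$. Its label concatenates the labels of these entries. Let $\alpha$ be the product of their amplitudes.

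Each height has its own independent random seed. To the names and number of a candidate, the seed assigns a uniform pair: a value $U\in\{1/Q,\dots,1\}$ and a new name in $\{1,\dots,Q\}$. We make these pairs $n(2n)^A$-wise independent, using a random polynomial over a finite field. A seed then has polylogarithmically many bits. The candidate's weight is

$$b=\varphi(\alpha/\sqrt U),\qquad\varphi(s)=\min\{(s-1)_+,1\}.$$

For $y$, keep the heaviest candidate of positive weight with each new name, and normalize. If there is none, take any one candidate with amplitude 1.

For $x$, call the node *good* if the following conditions hold. Leaves are always good.

- Its children are good.
- Its candidates have distinct new names.
- At most $2n$ weights are positive, and at least $n/10$ equal 1.

At a good node, round the weights down to multiples of $\gamma$, discard zeros, and normalize.

The expected number of positive weights is at most $\sum\alpha^2=n$. For large $k$, the expected number of weights equal to 1 is at least $\sum(\alpha^2/4-1/Q)\ge n/5$. By Chernoff's bound and a union bound over the nodes, for each $x$ the root is good for at least half of the seed sequences.

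A mode is a seed sequence together with a name. The weights $p_\mu(x)$ choose uniformly among the seed sequences that make the root good, and then take the name of the first root entry of weight 1. Let $a_\mu(x)$ be its label. Let $a'_\mu(y)$ be the label with that name in the $y$-list, or any label in that list if the name is absent. The offsets are zero.

*The error at an internal node.* Fix $h$. The *tag* of an entry is the value of $h$ on its label, padded with zeros. Thus the tag of a candidate is the sum of the tags of its parts. Regard a list as a unit vector indexed by pairs (name, tag). Let $D_v$ be the distance between the two lists at node $v$. For $v$ of height $t$, put

$$\Phi_v=[v\text{ is good}]\,(D_v^2-\gamma_t)_+ .$$

We claim that, averaging over the seed at height $t\ge1$,

$$\mathbf E\,\Phi_v\le2000\sum_{w\text{ child of }v}\Phi_w. \tag{6}$$

We may assume that the children are good. Put $D^2=\sum_wD_w^2$. The lists are nonnegative unit vectors, so the two tensor products of the children's lists are at distance at most $D$.

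For $s\ge s'\ge0$ and $s>0$, one has $\varphi(s)-\varphi(s')\le2[s>1](s-s')/s$. Therefore

$$\mathbf E\big(\varphi(\alpha/\sqrt U)-\varphi(\alpha'/\sqrt U)\big)^2\le4(\alpha-\alpha')^2.$$

Index candidates by their number and by the names and tags of their parts. The two weight vectors $b,b'$ then satisfy $\mathbf E|b-b'|^2\le4nD^2$. They always satisfy $|b-b'|^2\le nQD^2$.

At a good node, passing to the new names and tags, and discarding the lighter $y$-candidates, at most triples the squared distance. Indeed, an increase occurs only when the $x$-candidate $e$ with a given new name differs from the retained $y$-candidate $e'$. In that case $b_{e'}=0$ and $b'_e\le b'_{e'}$, so

$$b_e^2+b_{e'}'^2\le3\big((b_e-b'_e)^2+b_{e'}'^2\big).$$

Rounding moves the $x$-vector by at most $\gamma\sqrt{2n}$, and its squared norm is at least $n/10$. Normalization therefore gives

$$D_v^2\le240|b-b'|^2/n+160\gamma^2 .$$

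Let $S=\sum_w\Phi_w$, so that $D^2\le A\gamma_{t-1}+S$. If $S\le A\gamma_{t-1}$, the worst-case bound gives $D_v^2\le\gamma_t$, so $\Phi_v=0$. Otherwise $D^2\le2S$ and $160\gamma^2\le S$, and the bound in expectation gives (6).

For fixed lower seeds, both sides of (6) depend on $x$ only through the children's goodness, names, tags and rounded data. This statistic has $N^{\mathrm{polylog}\,k}$ values. Hence (6) holds with $\preceq$.

*The error at a leaf.* At leaf $i$, let $\eta=\mathrm{dist}((x_i-y_i)/\Delta_j,4\mathbf Z)$. If tags are ignored, the squared distance between the lists is at most $5\eta^2+5\gamma^2$. This is below $\gamma_0$ when $\eta\le\gamma$.

When $\eta>\gamma$, choose $l$ with $\Delta_l/4<\eta\Delta_j\le\Delta_l/2$. Then $j-2\le l\le j+J$ and $\eta^2\le4^{j-l}$. By (4), $\chi_l(x_i)=1$.

Each name that occurs in both lists with different tags adds at most 2 to the squared distance. Lemma 2.5, applied with $r=2$ to this one coordinate, bounds the indicator of that event. Use as statistic the tags and $x_i$ modulo $4\Delta_j$, to precision $\gamma\Delta_j/64$. We obtain

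$$\Phi_i\preceq O(1)\sum_{l\le j+J}\min\{1,4^{j-l}\}\chi_l(x_i).$$

*Conclusion.* The chosen root entry has squared amplitude at least $1/(2n)$. So $ha_\mu\ne ha'_\mu$ forces $\Phi_{\rm root}\ge1/(4n)$. The fraction of good seed sequences is independent of $y$ and at least $1/2$. Chaining (6) now shows that the scheme has error

$$R_j=O(1)\,nk^{\delta/2}\sum_{l\le j+J}\min\{1,4^{j-l}\}\Omega_l .$$

In Proposition 2.6, the total coefficient of $\Delta_l^2\Omega_l$ is therefore $O(\tau k\cdot nk^{\delta/2}J)$. For $\tau=k^{-1-\delta}$ and large $k$, this is less than $\rho^2/4$. Apply Lemma 2.4 with $m+J+1$ levels, and finish as in part (i). □

**Arbitrary $\kappa$.** The function $f$ is now far from quadratic, so we also use its own convexity.

**PROOF OF THEOREM 1.1(iii).** Let $F=f-\frac14|x|^2$ and $s=s_y^F$. Then $s\ge\frac14|x-y|^2$, and $\nabla s$ is $\kappa$-Lipschitz. Since $s\ge0$, it follows that $|\nabla s|^2\le2\kappa s$.

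Put $\omega_j=\kappa k\Delta_j^2$. For a cell $I$ of the grid $\Delta_j\mathbf Z^k$, write $F[I]$ for the multilinear interpolant of $F$ at the corners of $I$. On $I$, the oscillation of $\sqrt s$ is at most $\sqrt{\omega_j}$, and $0\le F[I]-F\le\omega_j$.

Take $\rho=1/8$. Let $Q=2^r$ be the least power of two above $C\sqrt{\kappa k}$, where $C\ge200$ is a large absolute constant. For $r\le j\le m$, let $I_j$ be the cell containing $x$, with lower corner $\Delta_ja_j$. Let $a'_j\equiv a_j\pmod Q$ be nearest to $y/\Delta_j$ in each coordinate. Denote by $I'_j$ and $x'_j$ the translates of $I_j$ and $x$ by $\Delta_j(a'_j-a_j)$. Since $Q\Delta_r=8$, we have $I'_r=I_r$. All these cells lie in $(-4,4)^k$.

Define

$$\sigma_j=\min\{s,100\omega_j\}[I'_j](x'_j),\qquad d_j=F[I_j](x)-F[I_{j+1}](x).$$

Let $d'_j$ be the second expression with $x$, $I_j$ and $I_{j+1}$ all translated by $\Delta_j(a'_j-a_j)$. Interpolation preserves affine functions, so

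$$s[I_m]=(s[I_r]-\sigma_r)+\sum_{j=r}^{m-1}(\sigma_j-\sigma_{j+1}-d'_j)+\sigma_m-\sum_{j=r}^{m-1}(d_j-d'_j). \tag{7}$$

We claim that $\sigma_j-\sigma_{j+1}-d_j'\succeq0$. For a fixed residue of $a_{j+1}$ modulo $2Q$, this function is multilinear in the position of $x$ within $I_{j+1}$. So it suffices to check the corners, using a dictionary of size $(4Q)^k$. There are two cases.

- Suppose $s\le100\omega_j$ at all corners of $I'_j$. Then $I'_j$ lies within $20\sqrt{\kappa k}\Delta_j$ of $y$, and hence $x'_{j+1}=x'_j$. At a corner $z$ of $I'_{j+1}$, we have $\sigma_j-d'_j=s(z)\ge\sigma_{j+1}$.
- Otherwise, $s\ge81\omega_j$ at all corners of $I'_j$. Then $\sigma_j\ge81\omega_j$, while $\sigma_{j+1}\le25\omega_j$ and $d'_j\le\omega_j$.

This proves the claim. The first and third terms of (7) are also nonnegative at the corners, so they too are $\succeq0$.

For the last sum, fix the residue and a corner of $I_{j+1}$. The value of $d_j$ at this corner is a function of $a_j$ with values in $[0,\omega_j]$. The value of $d'_j$ is the same function of $a'_j$. A circuit of size $N=2^kT(L)^{O(1)}$ computes this function within $\omega_m$. Apply Proposition 2.3 and Lemma 2.5, multiply by the interpolation weights, and sum over corners and residues. This gives

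$$d_j-d'_j\preceq2\omega_m+O(1)\,\omega_j\sum_{l<j-r}\Omega_l .$$

After summation over $j$, the coefficient of $\Omega_l$ is $O(\kappa k/Q^2)\Delta_l^2$. For large $C$, Lemma 2.4 shows that $\frac14|x-y|^2$ absorbs these terms.

Finally, $s[I_m]-s$ does not depend on $y$, so $s\succeq s[I_m]-\omega_m$. Thus $s_y^f\succeq-O(m\omega_m)$. Take $m=O(\ln(2\kappa k/\epsilon))$ and apply Lemma 2.1. The dictionary has size $(4Q)^kN^{O(1)}$, as required. □

## 3. Lower bounds.

**From approximations to circuits.** Part (i) of Theorem 1.2 is a rounding argument of the kind used by Rothvoß (2013), Briët et al. (2015), and Averkov et al. (2018).

**PROOF OF THEOREM 1.2(i).** Linear inequalities are the diagonal case. So let $P=\pi(S)$, where $\pi$ is affine and $S$ is the set on which an affine symmetric matrix function $A(u)$ of order $r$ is positive semidefinite. Restrict $u$ to the affine hull of $S$, and compress $A$ to its range at a relative interior point. The system is then strictly feasible.

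Suppose that $S$ has a recession direction $w$. Then $\pi$ is constant along $w$. Let $W$ be the linear part of $A$ at $w$. If $W=0$, factor out $w$. Otherwise, compress $A$ to $\ker W$. A strictly feasible point of the new system enters $S$ when shifted far along $w$, so the new projection lies between $P$ and its closure. Repeating these steps, we may assume that $S$ is compact, of dimension at most $r^2$.

By John's theorem, we may assume that $S$ lies between the balls of radii 1 and $r^2$ about 0. After a congruence, $A(0)=I$. All coefficients of $A$ and $\pi$ are now $O(1)$. Rounding them to $O(\ln(rk/\eta))$ bits changes the gauge $\lambda_{\max}(I-A(u))$ of $S$ so little that $P$ moves by at most $\eta$ in Hausdorff distance.

The ellipsoid method (Grötschel et al. 1988) then computes $\mathrm{dist}(x,tP)$ within $O((1+t)\eta)$ in polynomial time. This distance is zero for $t\ge\|x\|_P$, where $\|\cdot\|_P$ is the gauge of $P$. For smaller $t$, it is at least $\kappa^{-1/2}(\|x\|_P-t)$. Bisection therefore finds $\|x\|_P$ within $2^{-L-1}$. On $X$, this gauge differs from $\|x\|$ by at most $\epsilon\sqrt{\kappa k}=2^{-L-1}$. Hard-wiring the rounded data gives the circuit. □

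**A hard norm close to the Euclidean one.** Part (ii) uses two published results. For binary vectors, $|\cdot|$ and $\mathrm{dist}$ now denote Hamming weight and distance. On $\mathbf F_2^m$, write $e_w(z)=(-1)^{w\cdot z}$, and define the noise operator by $\mathcal N_\sigma e_w=e^{-\sigma|w|}e_w$.

(A) *Quantum Tanner codes* (Leverrier and Zémor 2022, 2023). There are constants $\delta,C>0$ and, for infinitely many $n$, binary matrices $G$ and $H$ with the following properties. The matrix $G$ is $n\times m$, $HG=0$, and $\ker H\ne\operatorname{im}G$. Both matrices have bounded row and column weights. Given $Hv$ with $|v|\le\delta n$, a polynomial-time algorithm returns an element of $v+\operatorname{im}G$ of weight at most $C|Hv|$. The same holds with $(G^T,H^T)$ in place of $(H,G)$.

The bound on the output weight comes from the form of their sequential decoder. It starts from $O(|Hv|)$ local corrections, whose mismatch vector has weight $O(|Hv|)$. Each later step changes boundedly many bits and lowers this weight.

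(B) *Decay of the heat semigroup* (Mendel and Naor 2014, Theorem 5.1). There are constants $A_0,C_0>0$ and $B_0\ge1$ such that, for $\sigma\le1$,

$$\|\mathcal N_\sigma\psi\|_{4/3}\le C_0e^{-A_0d\sigma^{B_0}}\|\psi\|_{4/3}$$

whenever $\psi$ is Hilbert-valued with no Fourier coefficients of degree below $d$. By duality, for every Hilbert-valued $\Theta$, the function $\mathcal N_\sigma\Theta$ is within $C_0e^{-A_0d\sigma^{B_0}}\|\Theta\|_4$, in $L^4$, of a polynomial of degree less than $d$.

Fix $b\in\ker H\setminus\operatorname{im}G$. By (A), $\mathrm{dist}(b,\operatorname{im}G)>\delta n$. We use the pseudo-expectation of Grigoriev (2001) and Schoenebeck (2008), which Hopkins and Lin (2022) applied to these codes.

Let $d=\lfloor\delta n/(16C)\rfloor$. Call $w$ *short* if $|w|\le2d$ and $w=G^Ta$ for some $a$ with $|a|\le\delta n/4$. In this case put $\varepsilon(w)=(-1)^{a\cdot b}$. By (A), two choices of $a$ differ by an element of $\operatorname{im}H^T$, so $\varepsilon(w)$ is well defined. Also by (A), we can take $|a|\le\delta n/8$.

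Define $\Lambda e_w=\varepsilon(w)e_w$ for short $w$, and $\Lambda e_w=0$ otherwise. This operator is a contraction on $L^2$ and commutes with $\mathcal N_\sigma$.

On vectors of weight at most $d$, the relation "$w+w'$ is short" is an equivalence. Within a class, $\varepsilon(w+w')=\varepsilon(w+w_0)\varepsilon(w'+w_0)$. So for a polynomial $p$ of degree at most $d$, with one representative $w_0$ per class,

$$\Lambda(p^2)=\sum_{w_0}\Big(\sum_{w\sim w_0}\varepsilon(w+w_0)\hat p(w)e_w\Big)^2\ge0. \tag{8}$$

The next lemma extends this positivity to bounded functions. The idea of writing a noised nonnegative function as the square of a smoothed vector-valued function is taken from the preprint [E].

**LEMMA 3.1.** *Let $0\le F\le1$, let $s\ge1$ be an integer, and let $0<\sigma\le1$. Suppose that $\eta=C_02^{s/2}e^{-A_0d(\sigma/2)^{B_0}}\le1$. Then the negative part of $\Lambda\mathcal N_{2s\sigma}F$ has $L^2$-norm at most $2^{-s/2}+3s\eta$.*

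PROOF. Let $0\le R\le1$ have mean $\mu\ge2^{-s}$. Its entropy $\mathbf E R\ln R-\mu\ln\mu$ is at most $\mu s$. Put $\mathcal E(\psi)=\sum|w|\hat\psi(w)^2$. The inequality $(a-a')\ln(a/a')\ge4(\sqrt a-\sqrt{a'})^2$ shows that the entropy of $\mathcal N_tR$ decreases at rate at least $4\mathcal E(\sqrt{\mathcal N_tR})$. Hence, for some $t\le\sigma$, the function $\psi=\sqrt{\mathcal N_tR}$ satisfies $\mathcal E(\psi)\le\mu s/(4\sigma)$.

Let $\partial_v\psi=\sum_{w\supset v}\hat\psi(w)e_{w\setminus v}$. Parseval's identity for the noise distribution reads

$$\mathcal N_\sigma(\psi^2)=\sum_v(1-e^{-2\sigma})^{|v|}(\mathcal N_\sigma\partial_v\psi)^2. \tag{9}$$

Let $R'$ be the part of this sum with $|v|>s$. Then $0\le R'\le1$, and by Markov's inequality

$$\mathbf ER'=\sum_w\hat\psi(w)^2\Pr\{\mathrm{Bin}(|w|,1-e^{-2\sigma})>s\}\le\frac{2\sigma\mathcal E(\psi)}{s}\le\frac\mu2 .$$

The rest of the sum is $|\mathcal N_{\sigma/2}\Theta|^2$, where

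$$\Theta_v=(1-e^{-2\sigma})^{|v|/2}\mathcal N_{\sigma/2}\partial_v\psi,\qquad|v|\le s.$$

Identity (9) at time $\sigma/2$ gives $|\Theta|^2\le2^s$. By (B), $\mathcal N_{\sigma/2}\Theta$ is within $\eta$, in $L^4$, of a vector polynomial $p$ of degree less than $d$. Since $|\mathcal N_{\sigma/2}\Theta|\le1$, its squared norm is within $3\eta$ of $|p|^2$ in $L^2$. Consequently,

$$\mathcal N_{2\sigma}R=\mathcal N_{\sigma-t}|p|^2+\mathcal N_{\sigma-t}R'+E,\qquad\|E\|_2\le3\eta .$$

Start with $R=F$ and repeat this step on the middle term. After at most $s$ steps, that term has mean at most $2^{-s}$, and hence $L^2$-norm at most $2^{-s/2}$. By (8), $\Lambda$ maps each extracted sum of squares, after any further noise, to a nonnegative function. □

**PROOF OF THEOREM 1.2(ii).** Fix two $C^2$ piecewise polynomial functions with rational data. The first, $\varsigma$, is odd, nondecreasing, and equal to 1 on $[\frac12,\infty)$. The second, $\varphi$, equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. For $x\in\mathbf R^n$, let $v(x)_i=[x_i<0]$ and

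$$V(x)=\sum_{\text{rows }S\text{ of }H}\Big(1-\prod_{i\in S}\varsigma(x_i)\Big)+\sum_i\big(1-\varsigma(x_i)^2\big).$$

With a rational $\gamma>0$ such that $(C+1)\gamma<\delta/2$, put

$$g(x)=n\,\varphi\Big(\frac{V(x)}{\gamma n}\Big)\,\varphi\Big(\frac{|x|^2}n-1\Big)\,\big[\mathrm{dist}(v(x),\operatorname{im}G)\le\delta n/2\big].$$

Suppose $V(x)\le\gamma n$. Then $|Hv(x)|\le\gamma n$, and $x$ has at most $\gamma n$ zero coordinates. By (A), the distance in the bracket is either at most $C\gamma n$ or greater than $\delta n$. So the bracket is constant near $x$. It can also be computed in polynomial time: run the decoder, and check that it returns an element of $v(x)+\operatorname{im}G$ of weight at most $C\gamma n$.

Thus $g$ is $C^2$ and can be evaluated in polynomial time. It is supported in $|x|^2\le2n$. Since $H$ is sparse, $g=O(n)$, $|\nabla g|=O(\sqrt n)$, and $\|\nabla^2g\|=O(1)$.

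It follows that $\tilde g(x,t)=(t^2/n)\,g(\sqrt n\,x/t)$, extended by zero to $t=0$, is even and 2-homogeneous, with Hessian $O(1)$. Let $k=n+1$, and let $\tau$ be a power of two within a factor 2 of $n^{-1/(2B_0)}$. Define

$$\|(x,t)\|^2=|x|^2+t^2-2\tau\tilde g(x,t).$$

After scaling, this norm is $(1+O(\tau))$-round, and $T(L)\le(kL)^{O(1)}$.

For $z,z'\in\mathbf F_2^m$, consider the points

$$\xi=\big((-1)^{Gz},\sqrt n\big),\qquad\xi'=\big((-1)^{Gz'+b},\sqrt n\big).$$

We have $\|\xi\|^2=2n(1-\tau)$. Near $\xi'$ the norm is Euclidean, so the inequality $\xi'^Tu\le\sqrt{2n}$ is valid on $B$. The slack of the point $\xi/\|\xi\|$ in the corresponding inequality for $(1+\epsilon)B$ is a fixed positive multiple of

$$M(z,z')=\mathrm{dist}(Gz,Gz'+b)-t_0,\qquad t_0=n\big(1-(1+\epsilon)\sqrt{1-\tau}\big).$$

For $\epsilon=1/k$ and large $n$, we have $t_0\ge\tau n/4$.

By Farkas' lemma, an approximation with $r$ inequalities gives

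$$M(z,z')=\sum_{i=1}^{r+1}F_i(z)F'_i(z')$$

with nonnegative factors. We scale them so that $F_i\le1$ and $F'_i\le n$. Apply $\Lambda\mathcal N_\lambda$ in the variable $z$, set $z=z'$, and average over $z'$.

Row $i$ of $G$ is short, with sign $(-1)^{b_i}$. So the left side becomes

$$\tfrac12\sum_i\big(1-e^{-\lambda|G_i|}\big)-t_0 .$$

This is at most $-\tau n/8$ for $\lambda=c_1\tau$ with a small constant $c_1$.

For the right side, apply Lemma 3.1 with $s=\lfloor c_2n^{1/(2B_0+2)}\rfloor$ and $\sigma=\lambda/(2s)$. For a small constant $c_2$, we have $A_0d(\sigma/2)^{B_0}\ge2s$. For large $n$, the right side is therefore at least $-(r+1)n2^{-s/3}$. Hence $r+1\ge\tau2^{s/3}/8$, which proves the theorem. □

## 4. Concluding remarks.

For round norms in fixed dimension, the size of the best polyhedral approximation is determined, up to polynomial factors, by the cost of evaluating the norm. In growing dimension, the Euclidean norm has a neighborhood, measured by $\kappa-1$, in which all efficiently computable norms have approximations of polynomial size. The radius of the largest such neighborhood is $k^{-\Theta(1)}$.

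We have not determined the critical exponent. It lies between the constant $c$ of Theorem 1.2(ii) and 3 for polynomial size, and between $c$ and 1 for quasi-polynomial size.

Our results concern the number of inequalities. We do not claim that the linear programs can be generated in polynomial time, because Lemma 2.1 specifies their equations through an affine hull. The exponents that come from Lemma 2.2 are also far too large for practical computation.

## References

Averkov, G., V. Kaibel, S. Weltge. 2018. Maximum semidefinite and linear extension complexity of families of polytopes. *Math. Programming* **167**.

Ben-Tal, A., A. Nemirovski. 2001. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* **26** 193–205.

Braun, G., S. Fiorini, S. Pokutta, D. Steurer. 2015. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* **40**.

Briët, J., D. Dadush, S. Pokutta. 2015. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Programming* **153**.

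Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10**.

Fawzi, H. 2021. On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.* **46**.

Fiorini, S., T. Rothvoß, H. R. Tiwary. 2012. Extended formulations for polygons. *Discrete Comput. Geom.* **48** 658–668.

Grigoriev, D. 2001. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* **259**.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hopkins, M., T.-C. Lin. 2022. Explicit lower bounds against Ω(n)-rounds of sum-of-squares. *Proc. FOCS*.

Hrubeš, P. 2012. On the nonnegative rank of distance matrices. *Inform. Process. Lett.* **112**.

Hrubeš, P. 2020. On ε-sensitive monotone computations. *Comput. Complexity* **29**.

Kaibel, V., K. Pashkovich. 2011. Constructing extended formulations from reflection relations. *Proc. IPCO*.

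Karchmer, M., A. Wigderson. 1990. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.* **3**.

Kindler, G., R. O'Donnell, A. Rao, A. Wigderson. 2008. Spherical cubes and rounding in high dimensions. *Proc. FOCS*.

Kwan, M., L. Sauermann, Y. Zhao. 2022. Extension complexity of low-dimensional polytopes. *Trans. Amer. Math. Soc.* **375**.

Leverrier, A., G. Zémor. 2022. Quantum Tanner codes. *Proc. FOCS*.

Leverrier, A., G. Zémor. 2023. Decoding quantum Tanner codes. *IEEE Trans. Inform. Theory* **69**.

Mendel, M., A. Naor. 2014. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* **119**.

Naor, J., M. Naor. 1993. Small-bias probability spaces: Efficient constructions and applications. *SIAM J. Comput.* **22**.

Rothvoß, T. 2013. Some 0/1 polytopes need exponential size extended formulations. *Math. Programming* **142** 255–268.

Rothvoß, T. 2017. The matching polytope has exponential extension complexity. *J. ACM* **64**.

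Scheiderer, C. 2021. Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.* **5**.

Schoenebeck, G. 2008. Linear level Lasserre lower bounds for certain k-CSPs. *Proc. FOCS*.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43** 441–466.

[E] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. 2026. arXiv:2612.35578.

[V] Virtual extended formulations from efficient optimization. 2026. arXiv:2612.21167.
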